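# Approximate Solvability of Variational Inequalities over Product Sets under Arbitrary Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the systems of variational inequalities that describe games under uncertainty. There are finitely many players, with compact convex action sets of finite dimension and $C^2$ costs that are convex in the player's own action. Each player has arbitrary private information and an additional private cost, which is convex and Lipschitz. Assuming that the players split into connected blocks arranged in triangular order, we determine all games for which these systems always have $\varepsilon$-solutions for every $\varepsilon>0$. Each block must be relatively accretive (an $\ell_p$ form of relative monotonicity), or supermodular in scalar actions up to signs, or a weighted two-team zero-sum game that is jointly concave for the maximizing team, which may be empty. In every other case, some choice of information and private costs leaves no ex ante $\varepsilon$-equilibrium for small $\varepsilon$, even in behaviour strategies.

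**Key words:** Approximate equilibria, Bayesian games, Existence results, Product sets, Relative monotonicity, Variational inequalities

## 1. Introduction

When economic agents act on private information and there are infinitely many states, their strategies are measurable functions. An equilibrium then solves a variational inequality over a product of infinite-dimensional sets. These sets are only weakly compact, and best responses need not be weakly continuous, so existence has to come from the structure of the cost mapping. Building on Rosen (1965), Konnov (2001) introduced relative monotonicity, in which each factor of the product has its own weight. Allevi et al. (2001, 2004) carried this concept over to vector problems and countable products, with models of uncertainty as a motivation, and placed it between ordinary monotonicity and order monotonicity. For Bayesian games, existence follows from weighted monotonicity (Ui, 2016), from a concave potential (Einy and Haimanko, 2020), or from supermodularity (Vives, 1990). All these conditions are sufficient ones. We ask which cost mappings support an existence theory that is independent of the information.

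Some restriction is unavoidable. Simon (2003) found a Bayesian game without measurable equilibria, and Hellman (2014) found one without measurable interim $\varepsilon$-equilibria. Simon and Tomkowicz (2018, 2022) showed that even ex ante $\varepsilon$-equilibria, the weakest of these notions, can fail to exist. Their payoffs are specially constructed. Positive results for general payoffs restrict the information instead (Milgrom and Weber, 1985; Jacobovic et al., 2024).

In this paper we give a necessary and sufficient condition for ex ante $\varepsilon$-equilibria to exist under all information structures and all convex Lipschitz private costs (Theorem 2). It applies to $C^2$ convex games with finitely many players and finite-dimensional actions that satisfy the connectedness assumption (H) of Section 3. There are exactly three admissible types of blocks. The first extends relative monotonicity to a scale of exponents $1\le p\le\infty$, and each exponent in $(1,\infty)$ is needed. The second is supermodularity. The third contains potential games and games of a team against one adversary. In particular, existence can fail for zero-sum games between two teams of two players, and for affine $P$-mappings. For affine mappings with scalar actions, (H) holds automatically, and we also treat countable products with summable rows. We make no claims about exact solutions.

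The main work is the necessity. We show that a game outside the three classes can imitate any quadratic min–max problem, and we construct such a problem without approximate stationary points. The construction uses a rule on a random tree, in the spirit of Simon and Tomkowicz (2018). It also adapts a device that Bernasconi and Castiglioni (2026) introduced to prove computational hardness of finite-dimensional min–max problems; see also Bernasconi et al. (2026) and Anagnostides et al. (2026).

## 2. Problem formulation and preliminary facts

Let $I$ be a finite set of players. For $s\in I$, let $X_s\subset\mathbf R^{n_s}$ be compact and convex with nonempty interior, and put $X=\prod_sX_s$. The cost $c_s$ is of class $C^2$ near $X$ and is convex in $x_s$ on $X$. Put
$$G_s=\nabla_{x_s}c_s,\qquad G_{st}=\partial G_s/\partial x_t .$$
These assumptions hold throughout. We write $\operatorname{pr}$ for the projection onto $X_s$ or $X$, and $\mathrm{Id}$ for an identity map.

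DEFINITION 1. An *environment* consists of a probability space $(\Omega,\mathcal F,\mathsf P)$, $\sigma$-algebras $\mathcal F_s\subseteq\mathcal F$, and bounded functions $h_s:\Omega\times X_s\to\mathbf R$. Each $h_s$ is $\mathcal F_s$-measurable in $\omega$, and is convex and Lipschitz in $x_s$ with a constant independent of $\omega$.

Let $U_s$ be the set of $\mathcal F_s$-measurable maps $\Omega\to X_s$, modulo null sets, and let $U=\prod_sU_s$. An *$\varepsilon$-solution* is an element $u\in U$ such that
$$\mathsf E\big[\langle G_s(u),v_s-u_s\rangle+h_s(v_s)-h_s(u_s)\big]\ge-\varepsilon\qquad\forall v_s\in U_s,\ s\in I. \tag{1}$$
We call $G$ *approximately solvable* if (1) has a solution for every environment and every $\varepsilon>0$.

In the associated game, player $s$ minimizes $\mathsf E[c_s(u)+h_s(u_s)]$. A profile is an (ex ante) *$\varepsilon$-equilibrium* if no player can gain more than $\varepsilon$ by deviating. A behaviour strategy is an $\mathcal F_s$-measurable probability kernel on $X_s$, and the players randomize independently.

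LEMMA 1. *Every $\varepsilon$-solution is an $\varepsilon$-equilibrium. Conversely, let the $h_s$ be strongly convex, uniformly in $\omega$. If there are $\varepsilon$-equilibria in behaviour strategies for all $\varepsilon>0$, then there are $\varepsilon$-solutions for all $\varepsilon>0$.*

*Proof.* The first assertion follows from the convexity of $c_s$ in $x_s$. For the second, each player can deviate to the mean $u_s$ of his kernel. By strong convexity, the expected variance of the kernel is therefore $O(\varepsilon)$. The costs are Lipschitz, so $u$ is an $O(\sqrt\varepsilon)$-equilibrium. The deviation $u_s+\tau(v_s-u_s)$ now gives (1) with error $O(\sqrt\varepsilon/\tau+\tau)$. Take $\tau=\varepsilon^{1/4}$. □

A square matrix $A$ is a $P$-matrix (a $P_0$-matrix) if its principal minors are positive (nonnegative). Equivalently, every $k\ne0$ has an index $i$ with $k_i\neq0$ and $k_i(Ak)_i>0$ (respectively $\ge0$). Adding a positive diagonal matrix to a $P_0$-matrix gives a $P$-matrix (Cottle et al., 1992).

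For $1\le p\le\infty$, the matrix $A$ is *$p$-accretive* if $\|k+\tau Ak\|_p\ge\|k\|_p$ for all $k$ and all $\tau>0$. For $1<p<\infty$ this means $\langle J_pk,Ak\rangle\ge0$, where $(J_pk)_i=|k_i|^{p-1}\operatorname{sign}k_i$. For $p=\infty$ it means $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$, and for $p=1$ it means the same for the transpose.

The next fact is a one-variable positivity result of the kind studied by Einsiedler et al. (2003). Vector inequalities are componentwise.

PROPOSITION 1. *Let $A(z)$ be a matrix of real Laurent polynomials. Suppose that for each $z>0$ there is $w\ge0$ with $A(z)w<0$. Then there is a vector $w(z)$ of nonzero Laurent polynomials such that all coefficients of $w(z)$ and of $-A(z)w(z)$ are nonnegative.*

*Proof.* Call a Laurent polynomial vector $w$ *good* at $z$ if $w(z)>0$ and $A(z)w(z)<0$. For each $z>0$ the polyhedron $\{w\ge\mathbf 1,\ A(z)w\le-\mathbf 1\}$ has a vertex. Express it by Cramer's rule and multiply by the square of the determinant. We obtain finitely many vectors whose good sets cover $(0,\infty)$, and each good set is a finite union of open intervals.

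Suppose that $w$ is good on $(0,c]$ and $w'$ is good on $[c,c']$ or on $[c,\infty)$. Then $w+(z/c)^Nw'$ is good on the union for large $N$. Indeed, both terms are good near $c$. Outside a neighbourhood of $c$, the good term dominates uniformly, because its entries and those of its image under $-A$ are bounded below by a multiple of a fixed power of $z$. Repeating this finitely often gives a vector that is good on $(0,\infty)$.

Finally, a Laurent polynomial that is positive on $(0,\infty)$ has nonnegative coefficients after multiplication by a large power of $1+z$. This is Pólya's theorem (Hardy et al., 1952, Theorem 56). □

## 3. Three structural properties

Fix $B\subseteq I$. A *label* is a triple $l=(s,y,e)$ with $s\in B$, $y\in X_s$ and $e$ a unit vector of $\mathbf R^{n_s}$. It is *interior* if $y\in\operatorname{int}X_s$. A *frame* $\pi=(x,(e_s)_{s\in B})$ consists of a point $x\in X$ and unit vectors $e_s$. It determines labels and a $B\times B$ matrix $g(\pi)$ by
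$$l_s(\pi)=(s,x_s,e_s),\qquad g_{st}(\pi)=\langle e_s,G_{st}(x)e_t\rangle .$$

A *step* is a triple $(\pi,s,t)$ with $s\ne t$. It leads from $l_s(\pi)$ to $l_t(\pi)$ and has the *value* $-g_{st}(\pi)$. A *walk* $W$ is a nonempty finite sequence of steps, each starting where the previous one ends. Let $b(W)$ be the product of its values, and let $\overline W$ be the reversed walk. We call $B$ *connected* if every ordered pair of labels is joined by a walk with $b(W)\ne0$.

We use the following assumption.

**(H)** $I$ is partitioned into *blocks* $B_1,\dots,B_k$, each of which is connected or is a single player, and $G_s$ does not depend on the actions in blocks later than that of $s$.

A set $B$ with at least two players is connected if the following holds at every $x$. The directed graph $\{(s,t):G_{st}(x)\ne0\}$ on $B$ is strongly connected, and for each $s$ the block row $(G_{st})_{t\in B\setminus s}$ and the block column $(G_{ts})_{t\in B\setminus s}$ have rank $n_s$. Indeed, labels of different players lie over a common point $x$, and they can be joined there using intermediate directions that avoid finitely many hyperplanes. For scalar actions this condition is irreducibility of the Jacobian of the block. Hence every affine mapping with scalar actions satisfies (H).

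DEFINITION 2. The block $B$ is said to be

(a) *relatively accretive* if there are $p\in[1,\infty]$ and a Borel function $d$ on the labels, bounded between positive constants, such that $D(\pi)g(\pi)D(\pi)^{-1}$ is $p$-accretive for every frame, where $D(\pi)=\operatorname{diag}(d(l_s(\pi)))$;

(b) *supermodular* if $n_s=1$ for all $s\in B$ and there are signs $\sigma_s$ with $\sigma_s\sigma_tG_{st}\le0$ on $X$ for all distinct $s,t\in B$;

(c) *symmetrizable* if there are continuous functions $\alpha_s:X_s\to\mathbf R\setminus\{0\}$, constant when $n_s\ge2$, such that the matrix $(\alpha_s(x_s)G_{st}(x))_{s,t\in B}$ is symmetric for all $x$;

(d) a *concave saddle* if (c) holds with weights for which the principal submatrix on $B_-=\{s:\alpha_s<0\}$ is negative semidefinite for all $x$.

Relative monotonicity with a weight vector $\alpha>0$, that is,
$$\sum_s\alpha_s\langle G_s(x)-G_s(y),x_s-y_s\rangle\ge0,$$
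gives (a) with $p=2$ and $d=\sqrt{\alpha_s}$. Diagonal dominance gives (a) with $p=\infty$. Weighted potential games (Monderer and Shapley, 1996) satisfy (d) with $B_-=\emptyset$. A single player always satisfies (a).

LEMMA 2. *Let $B$ be relatively accretive and let $\varepsilon>0$. There is $r\in(1,\infty)$ such that $DgD^{-1}+\varepsilon\,\mathrm{Id}$ is $r$-accretive for every frame.*

*Proof.* Only $p=1$ and $p=\infty$ need an argument. The matrices $A=DgD^{-1}$ are uniformly bounded, and Young's inequality gives
$$\langle J_rk,Ak\rangle\ge\sum_s|k_s|^r\Big(a_{ss}-\frac{r-1}{r}\sum_{t\ne s}|a_{st}|-\frac1r\sum_{t\ne s}|a_{ts}|\Big).$$
Take $r$ close to $1$ in the first case and large in the second. □

LEMMA 3. *Let $B$ be connected and let $o$ be a label.*

(i) *If $b(W)\ge0$ for all closed walks at $o$, then $B$ is supermodular.*

(ii) *If $b(W)=b(\overline W)$ for all closed walks at $o$, then $B$ is symmetrizable.*

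*Proof.* For each label $l$, choose walks $W_l$ from $o$ to $l$ and $V_l$ from $l$ to $o$ with nonzero products.

(i) Put $\sigma(l)=\operatorname{sign}b(W_l)=\operatorname{sign}b(V_l)$. Closing a step from $l$ to $l'$ by $W_l$ and $V_{l'}$ gives $\sigma(l)\sigma(l')g_{st}\le0$. Every label starts a step of nonzero value. Hence $\sigma$ is locally constant and $\sigma(s,y,-e)=-\sigma(s,y,e)$. This forces $n_s=1$ and $\sigma(s,y,e)=\sigma_se$.

(ii) Put $\alpha(l)=b(W_l)/b(\overline W_l)=b(\overline V_l)/b(V_l)$, which is defined and nonzero. Closing a step as before gives
$$\alpha(s,x_s,e)\langle e,G_{st}(x)k\rangle=\alpha(t,x_t,k)\langle k,G_{ts}(x)e\rangle\qquad(s\ne t). \tag{2}$$
A step of nonzero value shows that $\alpha$ is continuous. Given $x_s$, fix $t$, $k$ and the other coordinates of $x$ so that $G_{st}(x)k\ne0$. The two linear forms in $e$ in (2) have the same kernel, so they are proportional. Thus $\alpha(s,x_s,e)=\alpha_s(x_s)$, and $\alpha_sG_{st}=\alpha_tG_{ts}^{T}$. The diagonal blocks are Hessians and so are symmetric.

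Now let $n_s\ge2$ and $y\in\operatorname{int}X_s$. By connectedness, the vectors $G_{st}(x)k$ with $x_s=y$ and $t\in B\setminus s$ span $\mathbf R^{n_s}$. Choose two independent ones. They are the gradients at $y$ of two $C^1$ functions $\psi_1,\psi_2$ of $x_s$, each of the form $\langle\nabla_{x_t}c_s,k\rangle$. By (2), $\alpha_s\nabla\psi_i$ is also a gradient, namely that of $\alpha_t\langle G_t,k\rangle$. In local coordinates beginning with $\psi_1,\psi_2$, it follows that $\alpha_s$ depends only on $\psi_1$, and also only on $\psi_2$. So $\alpha_s$ is locally constant, hence constant. □

## 4. Existence results

THEOREM 1. *Let* (H) *hold, and let each block be relatively accretive, supermodular, or a concave saddle. Then $G$ is approximately solvable.*

*Proof.* Extend $h_s(\omega,\cdot)$ to $\mathbf R^{n_s}$ by infimal convolution with a multiple of the norm, and mollify it. This changes $h_s$ uniformly little on $X_s$. So we may assume that $h_s$ is convex and smooth, with uniformly bounded first and second derivatives. Put
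$$F_s(u)=\mathsf E[G_s(u)\mid\mathcal F_s]+\nabla h_s(u_s).$$
By convexity, it suffices to make $\sup_{v_s}\mathsf E\langle F_s(u),u_s-v_s\rangle$ small. We treat the blocks in order. Thus we consider one block $B$, with the strategies of earlier blocks fixed.

(i) *$B$ is supermodular.* Order each $U_s$ according to $\sigma_s$. The product is a complete lattice, and $u\mapsto\operatorname{pr}(u-\tau F(u))$ preserves the order for small $\tau>0$. Tarski's theorem gives a fixed point, which is an exact solution for the smoothed costs.

(ii) *$B$ is relatively accretive.* We apply the argument of Ekeland (2011) to a smoothed normal map (Robinson, 1992). Fix $\varepsilon\in(0,1)$ and take $r$ from Lemma 2. Let $\Pi_s$ be a mollification of the projection with $|\Pi_s-\operatorname{pr}|\le\varepsilon$. It takes values in $X_s$, and its Jacobian is symmetric with eigenvalues in $[0,1]$. On $\prod_{s\in B}L^r(\mathcal F_s;\mathbf R^{n_s})$ define
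$$\mathcal N(w)=F(\Pi w)+2\varepsilon\Pi w+w-\Pi w .$$
This map is Lipschitz, and it is Gâteaux differentiable by dominated convergence.

Fix $w$, and put $u=\Pi w$ and $T_\tau=\tau\mathcal N'(w)+(1-\tau)\mathrm{Id}$ for $\tau\in[0,1]$. With $k=\Pi'(w)z$ we have
$$T_\tau z=\tau(F'(u)k+2\varepsilon k)+(1-\tau)k+(z-k). \tag{3}$$
Pair (3) with the $\mathcal F_s$-measurable functions $j_s=d_s^{\,r}|k_s|^{r-1}e_s$. Here $k_s=|k_s|e_s$, with a fixed unit vector $e_s$ where $k_s=0$, and $d_s=d(s,u_s,e_s)$. The conditional expectations drop out. Lemma 2, the convexity of $h_s$ and the inequality $\langle k_s,z_s-k_s\rangle\ge0$ give
$$\mathsf E\langle j,T_\tau z\rangle\ge\varepsilon\,\mathsf E\sum_sd_s^{\,r}|k_s|^r .$$
By Hölder's inequality, $\|k\|$ is bounded by a multiple of $\|T_\tau z\|$. Then (3) gives $\|z\|\le C\|T_\tau z\|$, with $C$ independent of $w$ and $\tau$. Since $T_0=\mathrm{Id}$, the method of continuity shows that $\mathcal N'(w)$ is invertible, with inverse of norm at most $C$.

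Ekeland's variational principle provides $w$ such that $\|\mathcal N(w')\|\ge\|\mathcal N(w)\|-\|w'-w\|/(2C)$ for all $w'$. Differentiating in the direction $-\mathcal N'(w)^{-1}\mathcal N(w)$ gives $\mathcal N(w)=0$. Put $\bar u=\operatorname{pr}w$. Then $w_s-\bar u_s$ is normal to $X_s$ at $\bar u_s$, and $F(\bar u)+w-\bar u=O(\varepsilon)$ uniformly. So $\bar u$ is an $O(\varepsilon)$-solution for this block.

(iii) *$B$ is a concave saddle.* We use the usual reduction of nonconvex–concave problems to minimization. Introduce the variables $z_s=\int^{x_s}|\alpha_s|$ if $n_s=1$, and $z_s=|\alpha_s|x_s$ otherwise. For each $\omega$, the field $\operatorname{sign}(\alpha_s)(G_s+\nabla h_s)$ has the following Jacobian in $z$:
$$\Big(\frac{\alpha_s(G_{st}+\delta_{st}\nabla^2h_s)}{|\alpha_s||\alpha_t|}\Big)_{s,t\in B}.$$
It is symmetric, uniformly bounded, and negative semidefinite on $B_-$. Hence the field is the gradient of a function $\Phi(\omega,z)$, normalized to vanish at a fixed point, which is concave in $z_-=(z_s)_{s\in B_-}$. Let $z_+$ denote the remaining variables. On the transformed strategy sets in $L^2$, put $\Psi(z)=\mathsf E\Phi(z)-\frac\varepsilon2\|z_-\|^2$.

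For each $z_+$ there is a unique maximizer $m(z_+)$ of $\Psi$. It is Lipschitz in $z_+$, by strong concavity. Put $V(z_+)=\Psi(z_+,m(z_+))$. Since $\Psi(z_+,m(z_+'))\le V(z_+)$, we get
$$V(z_+')\le V(z_+)+\langle\nabla_+\Psi(z_+,m(z_+)),z_+'-z_+\rangle+C\|z_+'-z_+\|^2 .$$
Choose $z_+$ with $V(z_+)\le\inf V+\tau^2$, and take $z'_+=z_++\tau(y-z_+)$ for any feasible $y$. At $(z_+,m(z_+))$, the inequalities of the players outside $B_-$ then hold with error $O(\tau)$, for fixed $\varepsilon$. Those of $B_-$ hold with error $O(\varepsilon)$.

Returning to the variables $x_s$ changes the errors by bounded factors. For $n_s=1$ this is because the error is the expectation of $|F_s|$ times the distance to an endpoint. □

## 5. Finite networks

In this section $B$ is connected. We describe finite pieces from which environments will be assembled.

DEFINITION 3. A *network* has finitely many *agents* and *cells*. Agent $i$ has an interior label $(s_i,y_i,e_i)$ and a constant $\kappa_i>0$. A cell $C$ has a weight $w_C>0$ and a base point $x^C\in\operatorname{int}X$. It contains at most one agent of each player, and $x^C_{s_i}=y_i$ for $i\in C$. Every agent belongs to some cell, and we put $W_i=\sum_{C\ni i}w_C$.

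Given small displacements $v_i$, let $x^C(v)$ be $x^C$ with $y_i$ replaced by $y_i+v_ie_i$ for each $i\in C$. The *force* on agent $i$ is
$$f_i(v)=\kappa_iv_i+\sum_{C\ni i}w_C\big\langle e_i,\,G_{s_i}(x^C(v))-G_{s_i}(x^C)\big\rangle . \tag{4}$$
The *matrix* of the network is $K=f'(0)$. Deleting agents passes to a principal submatrix.

LEMMA 4. *If $B$ is not relatively accretive, then the matrix of some network has a negative principal minor.*

*Proof.* (i) *Grids.* Choose increasing sequences of finite sets with dense unions: of interior labels for each $s\in B$, and of interior points of $X_s$ for each $s\notin B$. Their product at stage $m$ is a finite set $Y_m$ of frames. Let $\Lambda_m$ be the set of its labels.

There are $N$ and $\gamma>0$ such that, for large $m$, any two labels of $\Lambda_m$ are joined by at most $N$ steps with frames in $Y_m$ and values of modulus at least $\gamma$. To see this, join a given pair of labels by a walk with nonzero product, and move all its data except the end labels into the grids. The values stay away from zero when the end labels vary slightly. The set of pairs of labels is compact, so finitely many such walks suffice.

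Put $\rho=2^{2^{-m}}$, $H_m=\{0\}\cup\{\pm\rho^j:|j|\le m2^m\}$ and $g^m=g+\mathrm{Id}/m$. Consider the following system, in the unknowns $p\in\mathbf R$ and $\beta:\Lambda_m\to[0,\infty)$, $\beta\not\equiv0$:
$$\sum_{s:\,a_s\ne0}\beta(l_s(\pi))\,|a_s|^{p-2}a_s\,(g^m(\pi)a)_s\ge0\qquad\forall\pi\in Y_m,\ a\in H_m^B. \tag{5}$$

(ii) *System* (5) *is unsolvable for some $m$.* Suppose that $(p_m,\beta_m)$ solves it for every $m$. Consider a step from $l$ to $l'$ with frame in $Y_m$ and $|g_{st}|\ge\gamma$. Insert $a_t=1$, $a_s=-\eta\operatorname{sign}g_{st}$ and zeros elsewhere. There are a constant $C$ and a small power $\eta_0$ of $2$, both independent of $m$, such that
$$\beta_m(l)\,\eta^{p_m-1}\le C\beta_m(l')\qquad(\eta\in H_m,\ 0<\eta\le\eta_0).$$
So $\beta_m>0$ for large $m$. Multiplying around a closed walk with $\eta=2^{-m}$ gives $\liminf p_m\ge1$. Taking $\eta=\eta_0$ shows that the ratios of values of $d_m=\beta_m^{1/p_m}$ are bounded uniformly in $m$. Normalize and pass to a subsequence. Then $p_m\to p\in[1,\infty]$ and $d_m\to d$ on $\bigcup_m\Lambda_m$, where $d$ is bounded between positive constants.

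Fix a grid frame and a grid vector $a$ without zero entries. With $k_m=D_ma$, inequality (5) reads
$$\langle J_{p_m}k_m,\,D_mg^mD_m^{-1}k_m\rangle\ge0 .$$
If $p<\infty$, pass to the limit and use the convexity of the $p$-norm. If $p=\infty$, use the convexity of the $p_m$-norm and then pass to the limit. In both cases $\|k+\tau DgD^{-1}k\|_p\ge\|k\|_p$ for a dense set of $k$, hence for all $k$.

Define $\bar d(l)$ as the infimum, over neighbourhoods of $l$, of the supremum of $d$ on the grid labels in that neighbourhood. This function is upper semicontinuous. The grids are products, so every frame is a limit of grid frames along which all the weights tend to their values under $\bar d$. Accretivity is a closed condition. Thus $B$ is relatively accretive, a contradiction.

(iii) *The network.* Fix $m$ for which (5) is unsolvable. Let $A(z)$ have rows $l\in\Lambda_m$ and columns $(\pi,a)$. Its entry is $z^ja_s(g^m(\pi)a)_s$ if $l=l_s(\pi)$ and $|a_s|=\rho^j$, and is zero otherwise. With $z=\rho^{p-2}$, system (5) is $\beta^TA(z)\ge0$. By the theorem of the alternative, Proposition 1 applies. Write the resulting polynomials as $\sum_kw_{\pi,a,k}z^k$.

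For each $w_{\pi,a,k}>0$ with $a\ne0$, and for each sign, form a cell of weight $\rho^{-2k}w_{\pi,a,k}$ based at the point of $\pi$. Its agents are the pairs $(l_s(\pi),\pm\rho^ka_s)$ with $a_s\ne0$. Equal pairs are the same agent, and the first component is the agent's label.

Let $\eta_i$ be the second component of agent $i$. For $i=(l,\pm\rho^j)$, the coefficient of $z^j$ in row $l$ of $A(z)w(z)$ equals
$$\eta_i(K\eta)_i+(W_i/m-\kappa_i)\eta_i^2 ,$$
and it is nonpositive. Choose $\kappa_i<W_i/m$. Then $\eta_i(K\eta)_i<0$ for all $i$, so $K$ is not a $P_0$-matrix. □

DEFINITION 4. An *element* is a network in which some agents are designated as *ports*, and the principal submatrix $K_{\rm in}$ of the remaining *internal* agents is a $P$-matrix (possibly empty). Its *response matrix* is the Schur complement $S$ of $K_{\rm in}$ in $K$.

We write $v$ for the displacements of the ports and $r$ for those of the internal agents.

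LEMMA 5. *For each element there is a box $\mathcal R=[-\rho,\rho]^{N}$ of internal displacements with the following property. For all sufficiently small $v$, the function*
$$\gamma(v,r)=\max_{r'\in\mathcal R}\langle f_{\rm in}(v,r),r-r'\rangle$$
*vanishes at exactly one point $r(v)\in\mathcal R$. The forces on the ports at $(v,r(v))$ are $Sv+o(|v|)$.*

*Proof.* Choose $\rho$ so small that $\partial f_{\rm in}/\partial r$ stays in a ball of $P$-matrices. Two zeros $r,\tilde r$ of $\gamma(v,\cdot)$ satisfy $(r_i-\tilde r_i)(f_i(v,r)-f_i(v,\tilde r))\le0$ for all internal $i$. Averaging the Jacobian along the segment gives $r=\tilde r$. The implicit function theorem for $f_{\rm in}=0$ gives existence and the formula for the forces. □

PROPOSITION 2. *Let $B$ be connected, and neither relatively accretive, nor supermodular, nor a concave saddle. Then there are interior labels $o_+,o_-$ and numbers $\alpha_+>0>\alpha_-$ with the following property. For any signs $\varsigma_1,\dots,\varsigma_m$ and any symmetric $m\times m$ matrix $Q$, some element with port labels $o_{\varsigma_j}$ has the response matrix $\operatorname{diag}(\alpha_{\varsigma_j})^{-1}Q$.*

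*Proof.* (i) *Diagonal entries.* Response matrices are multiplied by a positive number by scaling all $w_C$ and $\kappa_i$. They are added by identifying ports with equal labels and adding their constants $\kappa_i$.

Suppose that a network has a negative principal minor. Keep a minimal set of agents with this property, and increase all $\kappa_i$ slightly. The determinant stays negative and all proper principal minors become positive. Taking one agent as the port gives a *negative element*, whose response is a negative number. At a port with this label, the diagonal entry of a response matrix can be changed arbitrarily: attach a multiple of the negative element and increase $\kappa_i$. By Lemma 4, there is a negative element at some label $o$.

(ii) *Off-diagonal entries.* Consider a walk $W$ whose base points are interior. Take a new agent for each of its positions and a cell of weight one for each step. Let the two ends be the ports. The matrix is tridiagonal, and $K_{\rm in}$ is a $P$-matrix if the internal $\kappa_i$ are large. The formula for the corner entries of a tridiagonal inverse gives
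$$(S_{12},S_{21})=-\big(b(W),b(\overline W)\big)/\det K_{\rm in}. \tag{6}$$
The walks chosen below have interior end labels and are subject only to open conditions. So their base points can be moved into the interior.

(iii) *Some closed walk at $o$ has $b(W)\ne b(\overline W)$.* Let $\mathcal C$ be the convex cone generated by the pairs $(b(W),b(\overline W))$ of closed walks at $o$ with interior base points. It is invariant under exchange of the coordinates. By Lemma 3(i), some such walk $V$ has a pair $(b,c)$ with $b<0$.

The walk $VV$ and its reverse show that $(1,1)\in\mathcal C$. Also $(-1,-1)\in\mathcal C$: use $V$ and $\overline V$ if $c\le0$, and $V\overline V$ if $c>0$. Since $\mathcal C$ has points on both sides of the diagonal, $\mathcal C=\mathbf R^2$. By (i) and (6), every square matrix is a response matrix with all ports labelled $o$. Take $o_\pm=o$ and $\alpha_\pm=\pm1$.

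(iv) *There is no such walk.* By Lemma 3(ii), $B$ is symmetrizable. Let $B_\pm=\{s:\pm\alpha_s>0\}$. Neither $\alpha$ nor $-\alpha$ makes $B$ a concave saddle. Hence, on each of $B_+$ and $B_-$, the symmetric matrix $(|\alpha_s|g_{st}(\pi))$ fails to be positive semidefinite for some frame with interior base point. The corresponding submatrix of $g(\pi)$ has a negative principal minor. A single cell with small $\kappa_i$, together with (i), gives negative elements at labels $o_\pm$ of players in $B_\pm$. Put $\alpha_\pm=\alpha(o_\pm)$.

Every walk from $l$ to $l'$ satisfies $\alpha(l)b(W)=\alpha(l')b(\overline W)$. By connectedness, we can choose it with $b(W)\ne0$ and with a step between $B_+$ and $B_-$. For that step $g_{st}g_{ts}<0$, so an extra passage back and forth reverses the sign of $b(W)$. By (6), we obtain every off-diagonal pair with $\alpha(l)S_{12}=\alpha(l')S_{21}$. Step (i) completes the proof. □

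## 6. A saddle problem without approximate solutions

Consider the infinite rooted tree in which each vertex has three children. Give each vertex three uniform signs and a number uniform in $[-\frac12,\frac12]$, all independent. Let $\Xi$ be the resulting probability space. For $\xi\in\Xi$, let $(\epsilon_1,\epsilon_2,\epsilon_3,\theta)$ be the data at the root, and let $\xi^1,\xi^2,\xi^3\in\Xi$ be the three subtrees. Put
$$Lv(\xi)=\sum_{j=1}^3\epsilon_jv(\xi^j),\qquad \ell v=\theta+Lv .$$
Then $\|L\|\le3$ on $L^2(\Xi)$, and $|\ell v|\le4$ if $|v|\le1$. In this section $\operatorname{sign}0=1$.

The following lemma rests on the noise sensitivity of recursive majority (Benjamini et al., 1999).

LEMMA 6. *Let $c_0=2^{-20}$. For every measurable $v:\Xi\to[-1,1]$, the function $\sigma=\operatorname{sign}\ell v$ satisfies*
$$\langle\ell v,\sigma-v\rangle=\mathsf E\,|\ell v|\,|\sigma-v|\ge c_0 .$$

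*Proof.* Denote the left side by $\Gamma$. Since $\theta$ is independent of $Lv$, we have $\mathsf P(|\ell v|<\eta)\le2\eta$. Hence $\mathsf P(|\sigma-v|>\frac18)\le2\eta+8\Gamma/\eta$.

Let $\tilde\sigma(\xi)$ be the majority of the three signs $\epsilon_j\sigma(\xi^j)$. If $|\sigma-v|\le\frac18$ at all three subtrees, then $|\ell v-L\sigma|\le\frac78$, and so $\sigma=\tilde\sigma$. Therefore
$$\beta:=\mathsf P(\sigma\ne\tilde\sigma)\le3(2\eta+8\Gamma/\eta). \tag{7}$$

Obtain $\xi'$ from $\xi$ by keeping the data of each vertex with probability $\rho$ and resampling them otherwise, independently over the vertices. Put $S(\rho)=\mathsf E\,\sigma(\xi)\sigma(\xi')$. Approximating $\sigma$ in $L^2$ by functions of finitely many vertices shows that $S$ is continuous. Clearly $S(1)=1$.

The majority of signs $a,b,c$ is $(a+b+c-abc)/2$. By orthogonality of the monomials in the root signs, $\mathsf E\,\tilde\sigma(\xi)\tilde\sigma(\xi')=\rho(\frac34S+\frac14S^3)$. Thus
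$$\big|S-\rho(\tfrac34S+\tfrac14S^3)\big|\le4\beta .$$
Suppose that $\beta<3/128$. Then $S(0)<\frac12$, so $S(\rho)=\frac12$ for some $\rho$. At that point $4\beta\ge\frac12-\frac{13}{32}=\frac3{32}$, a contradiction. So $\beta\ge3/128$, and (7) with $\eta=2^{-9}$ gives $\Gamma\ge2^{-20}$. □

DEFINITION 5. A *saddle model* consists of:

- a finite measure space $(Z,\mu)$ and a measurable space $T=T_+\sqcup T_-$ of *nodes*;
- uniformly bounded closed intervals $J(t)$, $t\in T$, with measurable endpoints;
- measurable maps $t_j:Z\to T_{\varsigma_j}$, $j=1,\dots,m$, where the $\varsigma_j$ are signs;
- a function $\psi\in C^1(\mathbf R^m)$.

A *configuration* is a measurable selection $v$ of $J$. Write $v[z]=(v(t_j(z)))_j$. The *defect* of $v$ is
$$\Delta(v)=\sup_{v'}\int\sum_j\varsigma_j\,\partial_j\psi(v[z])\,(v-v')(t_j(z))\,d\mu(z),$$
where $v'$ ranges over configurations.

Thus the nodes of $T_+$ minimize, and those of $T_-$ maximize, the functional $\int\psi(v[z])\,d\mu$. Bounded measurable parameters can be included as nodes with one-point intervals.

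PROPOSITION 3. *There is a saddle model in which $\psi$ is a quadratic form and $\inf_v\Delta(v)>0$.*

*Proof.* (i) *A smooth model.* Put $\eta=c_0/4$. Choose a smooth $\chi:\mathbf R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta,\infty)$. Let $R\ge2$ be large, and let $Z=\Xi\times[-2R,2R]\times\Xi$, with Lebesgue measure on the middle factor.

The minimizing variables are $v(\xi)$ and $x_\pm(\xi,\lambda,\zeta)$. The maximizing variables are $y_\pm(\xi,\lambda,\zeta)$. All take values in $[-1,1]$. For fixed $(\xi,\lambda)$ we regard $x_\pm,y_\pm$ as elements of $L^2(\Xi)$. Put
$$d_\pm=x_\pm-y_\pm,\qquad \chi_\pm=\chi(\pm\ell v(\xi)),\qquad M_\pm=\lambda\mp Rv(\xi),$$
and consider the functional
$$\sum_\pm\mathsf E_\xi\int_{-2R}^{2R}\Big(-\chi_\pm\langle\ell y_\pm,d_\pm\rangle+\tfrac12M_\pm\|d_\pm\|^2\Big)\,d\lambda . \tag{8}$$
Its integrand on $Z$ is a smooth function of finitely many variables and parameters, so this is a saddle model. The use of many copies, with quadratic terms of both signs and all sizes, is adapted from Bernasconi and Castiglioni (2026).

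Suppose that the defects of a sequence of configurations tend to zero. Below, $o(1)$ denotes quantities that are uniformly bounded and tend to zero in measure along this sequence, with $R$ fixed.

(ii) *The inner variables.* Omit the index $\pm$. A deviation can be restricted to any measurable set of pairs $(\xi,\lambda)$. Hence, for any sequence of admissible $x'$,
$$\langle-\chi\,\ell y+Md,\ x-x'\rangle\le o(1). \tag{9}$$
Similarly, the deviation $y'=x$ gives
$$\chi\langle\ell y,d\rangle-\chi\langle Ld,d\rangle-M\|d\|^2\le o(1).$$
Together with (9) for $x'=y$, this yields $|M|\,\|d\|^2\le10\chi\|d\|+o(1)$. The set where $|M|<\tau$ has measure at most $2\tau$. Therefore
$$\|d\|\le\min\{2,\ 10\chi/|M|\}+o(1). \tag{10}$$
On the set where $\chi=1$ and $|M|\le1$, use (9) with $x'=\operatorname{sign}\ell x$. Since $\ell x=\ell y+Ld$, Lemma 6 gives
$$c_0\le\langle\ell x,x'-x\rangle\le8\|d\|+o(1). \tag{11}$$

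(iii) *The outer variable.* Let $v'=\operatorname{sign}\ell v$ where $|\ell v|\ge\eta$, and let $v'=v$ elsewhere. Put $w=v-v'$. Lemma 6 gives $c_0\le2\eta+4\mathsf E|w|$, so $\mathsf E|w|\ge c_0/8$. The derivative of (8) in the direction $w$ is
$$\sum_\pm\mathsf E_\xi\int\Big(\mp\chi'(\pm\ell v)\,Lw\,\langle\ell y_\pm,d_\pm\rangle\mp\tfrac R2\,w\,\|d_\pm\|^2\Big)\,d\lambda .$$
By (10), the first terms contribute at most $C\log R+o(1)$ in absolute value, with $C$ independent of $R$.

Where $\ell v\ge\eta$, we have $w\le0$, $\chi_+=1$ and $\chi_-=0$. The set $\{\lambda:|M_+|\le1\}$ has length $2$. By (10) and (11), the second terms contribute at least $R|w|(c_0/8)^2-o(1)$ there. The case $\ell v\le-\eta$ is symmetric, and $w=0$ elsewhere. Hence the defect is at least
$$R(c_0/8)^3-C\log R-o(1).$$
For large $R$ this is a contradiction. So the smooth model has $\inf\Delta>0$.

(iv) *Reduction to a quadratic form.* The property $\inf\Delta>0$ survives a small $C^1$ perturbation of $\psi$ on a cube containing all possible arguments. Consider the functions
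$$\psi_0-\tfrac12\sum_k\big(\max\{a_k,0\}\big)^2,$$
where $\psi_0$ is a polynomial of degree at most two and the finitely many $a_k$ are affine. They form a vector space, since $\max\{a,0\}^2=a^2-\max\{-a,0\}^2$. They approximate any power of a linear form in $C^1$, by piecewise linear approximation of its derivative. Such powers span the polynomials, so these functions are $C^1$-dense. We may therefore assume that $\psi$ is one of them.

Add minimizing nodes $r_k(z)\in[0,R']$, with $R'>\max_k|a_k|$ on the cube, and replace $\psi$ by $\psi_0+\sum_k(\frac12r_k^2-r_ka_k)$. Suppose that the new defects tend to zero along a sequence. The deviation $r'_k=\max\{a_k,0\}$ gives $r_k-r'_k\to0$ in $L^2(\mu)$, because $(r_k-a_k)(r_k-r_k')\ge(r_k-r_k')^2$. Then the old defects also tend to zero, which is impossible. Finally, a node fixed at the value $1$ makes the polynomial homogeneous. □

## 7. Characterization of approximate solvability

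THEOREM 2. *Let $I$ be finite, let the $X_s\subset\mathbf R^{n_s}$ be compact convex sets with nonempty interior, and let each $c_s$ be $C^2$ and convex in $x_s$. Suppose that* (H) *holds. Then the following are equivalent:*

(a) *system* (1) *has a solution for every environment and every $\varepsilon>0$;*

(b) *the game has an ex ante $\varepsilon$-equilibrium in behaviour strategies for every environment and every $\varepsilon>0$;*

(c) *every block is relatively accretive, supermodular, or a concave saddle.*

*Proof.* Theorem 1 and Lemma 1 give (c) ⇒ (a) ⇒ (b). Suppose that a block $B$ has none of the three properties. It has at least two players, so it is connected. We construct an environment that violates (b).

(i) *The environment.* Take the model of Proposition 3, with $\psi(v)=\frac12\langle Qv,v\rangle$. Take the element given by Proposition 2 for $Q$ and the signs $\varsigma_j$, and its box $\mathcal R=[-\rho,\rho]^N$ from Lemma 5. Fix a small $\delta>0$.

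Let $\Omega$ consist of the pairs $(z,C)$, where $z\in Z$ and $C$ is a cell, with probability proportional to $w_C\,d\mu(z)$. At $(z,C)$, player $s$ receives a signal and is assigned a segment $\Sigma_s\subset X_s$ as follows.

| Agent of player $s$ in $C$ | Signal | Segment $\Sigma_s$ |
|---|---|---|
| port $j$ | the node $t_j(z)$ | $y_j+\delta J(t_j(z))\,e_j$ |
| internal agent $i$ | $(z,i)$ | $y_i+[-\rho,\rho]\,e_i$ |
| none | $C$ | $\{x^C_s\}$ |

Let $\mathcal F_s$ be generated by the signal. The label of a port is determined by the sign of its node. Hence $\Sigma_s$ and $x_s^C$ are $\mathcal F_s$-measurable.

Put $q_s=-\mathsf E[G_s(x^C)\mid\mathcal F_s]$. Let $\bar\kappa_s$ be the conditional expectation of the variable that equals $\kappa_i/W_i$ if $C$ contains an agent $i$ of player $s$, and equals $1$ otherwise. Define
$$h_s(\omega,x)=\tfrac12\bar\kappa_s|x-x^C_s|^2+\langle q_s,x\rangle+\Theta\operatorname{dist}(x,\Sigma_s).$$
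Here $\Theta-1$ bounds $|G_s|$ plus the norm of the gradient of the first two terms. These costs are uniformly strongly convex. By Lemma 1, it suffices to show that $\varepsilon$-solutions do not exist for all $\varepsilon$.

(ii) *Passing to the forces.* Suppose that $u$ is an $\varepsilon$-solution, with $\varepsilon\to0$ along a sequence. Let $\bar u_s$ be the projection of $u_s$ onto $\Sigma_s$. Inequality (1) with $v_s=\bar u_s$ gives $\mathsf E|u_s-\bar u_s|\le\varepsilon$. So $\bar u$ is an $O(\varepsilon)$-solution.

Each $\bar u_s$ is a measurable function of the signal. Hence $\bar u$ is described by port displacements $\delta v[z]$, where $v$ is a configuration, and by internal displacements $r(z)\in\mathcal R$. Let $(v',r')$ be any other such pair. Test (1) with the point at the fraction $\sqrt\varepsilon$ of the way towards it, and sum over the players. The conditional expectations in $q_s$ and $\bar\kappa_s$ drop out, and (4) gives
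$$\int\Big(\delta\sum_jf_j\,(v-v')(t_j(z))+\langle f_{\rm in},r-r'\rangle\Big)d\mu\le O(\sqrt\varepsilon). \tag{12}$$
The forces are evaluated at $(\delta v[z],r(z))$, and the bound is uniform in $(v',r')$.

(iii) *The contradiction.* With $v'=v$, inequality (12) shows that $\int\gamma(\delta v[z],r(z))\,d\mu\to0$. The function $\gamma$ is continuous and nonnegative on a compact set. By Lemma 5, $r(z)$ therefore approaches, in measure, the unique zero of $\gamma(\delta v[z],\cdot)$. It follows that
$$f_j=\delta\,\alpha_{\varsigma_j}^{-1}\,\partial_j\psi(v[z])+E_j+E_j'.$$
Here $|E_j|\le\delta\vartheta(\delta)$ with $\vartheta(\delta)\to0$ as $\delta\to0$, and $E'_j\to0$ in $L^1(\mu)$ as $\varepsilon\to0$.

Put $a=\max|\alpha_\pm|$. Given a configuration $v''$, apply (12) with $r'=r$ and with $v'=v+a^{-1}|\alpha_\pm|(v''-v)$ on $T_\pm$. Taking the supremum over $v''$, we obtain
$$\limsup_{\varepsilon\to0}\Delta(v)\le C\vartheta(\delta),$$
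with $C$ independent of $\delta$. For small $\delta$ this contradicts Proposition 3. □

For affine mappings with scalar actions, relative accretivity is exactly relative monotonicity, and the characterization extends to countable products.

COROLLARY 1. *Let $I$ be finite or countable, $X_s=[-1,1]$ and $G(x)=Mx$, where $M$ has a nonnegative diagonal and absolutely summable rows. Every finite set of the inequalities* (1) *can be satisfied, for every environment and every $\varepsilon>0$, if and only if each finite irreducible principal submatrix $M'$ has one of the following properties:*

(a) *$\operatorname{diag}(\alpha)M'$ is monotone for some $\alpha>0$;*

(b) *$\operatorname{diag}(\sigma)M'\operatorname{diag}(\sigma)$ has nonpositive off-diagonal entries for some signs $\sigma_s$;*

(c) *for some nonzero numbers $\alpha_s$, the matrix $\operatorname{diag}(\alpha)M'$ is symmetric and is negative semidefinite on $\{s:\alpha_s<0\}$.*

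*Proof.* For finite $I$, the three properties pass to principal submatrices. So it remains to show that relative accretivity of an irreducible block implies (a). We use the duality argument of Barker et al. (1978).

Let $A=DM'D^{-1}$ be $p$-accretive, put $A_\varepsilon=A+\varepsilon\,\mathrm{Id}$, and take $r$ from Lemma 2. For a centred Gaussian vector $k$ with positive definite covariance $V$,
$$0\le\mathsf E\langle J_rk,A_\varepsilon k\rangle=\sum_s\frac{\mathsf E|k_s|^r}{V_{ss}}\,(A_\varepsilon V)_{ss}.$$
Hence $\max_s(AV)_{ss}\ge0$ for every positive semidefinite $V$. By the minimax theorem, $\operatorname{diag}(\beta)A$ is monotone for some nonzero $\beta\ge0$. If $\beta_s>0=\beta_t$, monotonicity forces $a_{st}=0$. Irreducibility therefore gives $\beta>0$, and (a) holds with $\alpha_s=\beta_sd_s^2$.

Let $I$ be countable. For sufficiency, set the actions outside a finite set equal to zero. For necessity, take an environment without approximate solutions for a finite submatrix $M'$, and give every other player $t$ the private cost $(1+\sum_r|m_{tr}|)|x_t|$. Inequality (1) for $t$ forces $\mathsf E|u_t|\le\varepsilon$. The rows are summable, so solutions of large finite subsystems would give approximate solutions for $M'$. □

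COROLLARY 2. *Let two players have the costs $\langle x_1,Ax_2\rangle$ and $\langle x_1,A'x_2\rangle$, with $A$ and $A'$ square and invertible. Then $G$ is approximately solvable if and only if $A'$ is a scalar multiple of $A$.*

*Proof.* The two players form a connected block. If $A'=\lambda A$, it is a concave saddle with weights $(\lambda,1)$. For the converse we may assume $n_1\ge2$, which excludes supermodularity. A $p$-accretive $2\times2$ matrix with zero diagonal cannot have exactly one nonzero entry, since $(\mathrm{Id}+\tau\,\cdot)^{-1}$ would be unbounded in $\tau$. So in both remaining classes the forms $\langle e,Ak\rangle$ and $\langle e,A'k\rangle$ have the same zeros. Hence they are proportional. □

We finish with three examples.

*A cycle.* Let $G_s(x)=x_s+\gamma x_{s+1}$, with indices modulo $3$. This mapping is supermodular for $\gamma\le0$. For $\gamma>0$, only property (a) of Corollary 1 is possible. Averaging over cyclic shifts lets us take equal weights, and the symmetric part has the eigenvalues $1+\gamma$ and $1-\gamma/2$. So $G$ is approximately solvable exactly when $\gamma\le2$. For $\gamma>2$ it is still a $P$-mapping, since its principal minors are $1$ and $1+\gamma^3$.

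*Two teams.* Let players 1 and 2 minimize, and players 3 and 4 maximize, $\Phi=x_1x_2+x_2x_3+x_3x_4$. Property (a) of Corollary 1 fails because the minor on $\{1,2\}$ is negative. Property (b) fails because $m_{23}m_{32}<0$. In (c) the weights must be proportional to $(1,1,-1,-1)$, and both diagonal $2\times2$ blocks are indefinite. Hence, in some environment, the two-team zero-sum game $\Phi+h_1+h_2-h_3-h_4$ has no $\varepsilon$-equilibrium for small $\varepsilon$. If player 4 and the last term are removed, the game is a concave saddle, and $\varepsilon$-equilibria always exist.

*The exponent.* Fix $p\in(1,\infty)$. Let $G_4=G_5=0$, $x_4\in[1,2]$ and $x_5\in[0,2]$. On $B=\{1,2,3\}$, with actions in $[-1,1]$, put $G_B=Ax_B$, where
$$A=\|a\|_p^p\,\mathrm{Id}-a(J_pa)^T+x_5\begin{pmatrix}2&1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix},\qquad a=(1,1,x_4)^T .$$
The matrix $A$ is irreducible, and it is $p$-accretive by Hölder's and Young's inequalities. The entry $a_{12}$ changes sign with $x_5$ while $a_{21}<0$. So $B$ is neither supermodular nor symmetrizable.

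Suppose that $B$ is relatively accretive with an exponent $r$. Fix $x_B$, put $e_s=1$ and $x_5=0$. Then one matrix $D$ makes $DAD^{-1}$ $r$-accretive for all $x_4$. The kernel of $DAD^{-1}$ is spanned by $Da$, and its left kernel by $D^{-1}J_pa$. If $r=\infty$, the row sums are nonnegative, hence zero, so $Da$ is a multiple of $\mathbf 1$ for all $x_4$. This is impossible. If $r<\infty$, then $Da$ is a local minimizer of $\langle J_rk,DAD^{-1}k\rangle$, so $J_r(Da)$ lies in the left kernel. Thus $(d_s^{\,r})_s$ is proportional to $(a_s^{\,p-r})_s$ for all $x_4$, which forces $r=p$. Hence no exponent in $(1,\infty)$ can be omitted from Theorem 2.
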